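# Gradient Bias Can Reverse Wasserstein GAN Training

Claude

*Autonomous unpublished manuscript*

## Abstract

A GAN critic is learned from finitely many samples, which biases the generator's gradients even when they are computed on fresh data. Bińkowski et al. (2018) established this for both Wasserstein GANs and MMD GANs, and asked whether the latter are in some sense less biased. We show that for Wasserstein GANs the bias can reverse the gradient. Take any algorithm that returns a 1-Lipschitz critic attaining a fixed fraction of the Wasserstein distance between its training samples. Once the dimension $d$ and sample size $n$ exceed constants, there is a well-specified one-parameter generator, with convex Wasserstein loss, whose expected gradient points away from the truth on an interval. Training then stalls at distance of order $n^{-1/d}$, and this order is sharp for optimal critics. In Euclidean space, an algorithm that never gives the wrong sign must miss some empirical Wasserstein distances by a factor of order $\sqrt{\min(d,\log n)}$. Even a standard Gaussian target can repel the generator. On the same models an MMD GAN never has the wrong sign, however its kernel is learned.

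## 1 Introduction

Generative adversarial networks (GANs; Goodfellow et al., 2014) train a generator against a learned critic. In a Wasserstein GAN (Arjovsky et al., 2017), the critic is a Lipschitz function chosen to separate real from generated samples, and the generator follows its gradient. In an MMD GAN (Li et al., 2017; Bińkowski et al., 2018), the critic instead supplies a kernel, and the generator descends the squared maximum mean discrepancy (MMD).

Bellemare et al. (2017) observed that the Wasserstein distance to an empirical measure has biased gradients, which can lead to the wrong model. Bińkowski et al. (2018) pointed out that GANs do something different: the critic is fitted on one sample and differentiated on another. They proved that this data-splitting estimator is biased downwards, for Wasserstein GANs and MMD GANs alike. They suggested that MMD GANs might nevertheless be less biased, and left it open to make this precise.

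A downward bias need not do any harm. If it only shrinks the gradient, training still reaches the right answer. What matters is whether it can change the gradient's sign.

There is reason for concern. Mallasto et al. (2019) and Stanczuk et al. (2021) found that more accurate estimates of the minibatch Wasserstein distance need not give better generators, and the latter argued that Wasserstein GANs succeed because their critics approximate that distance poorly. The supporting theory, like that of Bellemare et al. and Fatras et al. (2020), concerns a loss evaluated on the samples used to fit it. Held-out evaluation is harder to analyze. An optimal critic is far from unique away from its training points, and a well-chosen one might remove the problem. In dimension one, it does (Section 4).

Our main result (Theorem 1) is that in sufficiently high dimension no choice removes it. The result covers every architecture, optimizer and regularizer, provided the critic is Lipschitz and attains a fixed fraction of the empirical distance. It thus gives a worst-case theorem behind the thesis of Stanczuk et al. We also show that the truth can be an unstable equilibrium when the target is a standard Gaussian (Theorem 2). For MMD GANs, an elementary argument excludes both failures (Theorem 3).

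These results do not follow from the difficulty of estimating Wasserstein distances (Arora et al., 2017; Niles-Weed & Rigollet, 2022), since there are consistent critics that never give the wrong sign (Proposition 3). Nor do they appear in analyses of population dynamics (Mescheder et al., 2018; Wang et al., 2019; Chizat et al., 2026; Tian et al., 2026), which have no sampling bias. The closest phenomenon in supervised learning is anti-learning, where particular classifiers do worse than chance on specially structured data (Kowalczyk & Chapelle, 2005). Our proof combines random signs in the manner of Assouad (1983) with an idea of Khot & Naor (2006): a function on the discrete cube without low Fourier degrees must vary rapidly along edges.

## 2 Losses and learned critics

Fix a norm $\|\cdot\|$ on $\mathbb R^d$, and write $|\cdot|$ for the Euclidean norm. Unless stated otherwise, distributions are supported in the unit ball of $\|\cdot\|$. We write $\mu(f)=\int f\,d\mu$ and use $C$ for absolute constants. The data distribution is $P$, the generator's distribution is $Q$, and

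$$
\mathcal W(P,Q)=\sup_{f\ 1\text{-Lipschitz}}(P-Q)(f).
$$

### 2.1 Critic rules

We use the data-splitting model of Bińkowski et al. (2018, Appendix B). A *critic rule* is a measurable, possibly randomized map from training samples $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_n\sim Q$, all independent, to a 1-Lipschitz function $\hat f$. Let $\hat P,\hat Q$ be the empirical measures. The rule's *training value* and *held-out value* are

$$
V(P,Q)=\mathbb E\,(\hat P-\hat Q)(\hat f),\qquad H(P,Q)=\mathbb E\,(P-Q)(\hat f).
$$

Thus $H$ is the expected loss on a fresh minibatch, and $H\le\mathcal W$.

**Definition 1.** A rule is *optimal* if $(\hat P-\hat Q)(\hat f)=\mathcal W(\hat P,\hat Q)$ always. It is *$\kappa$-fitting* if $V(P,Q)\ge\kappa\,\mathbb E\,\mathcal W(\hat P,\hat Q)$ for all $P,Q$. It is *sign-correct* if $H(P,Q)\ge0$ for all $P,Q$.

### 2.2 Affine generator models

To separate the effect of bias from that of nonconvexity, we use the most favorable models. A generator $G_\psi$ with scalar parameter $\psi$ is *affine* if its output has law

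$$
Q_\psi=P-\psi h
$$

for a fixed nonzero signed measure $h$. The truth is $\psi=0$. The Wasserstein loss is $\mathcal W(P,Q_\psi)=w|\psi|$, where $w$ is the supremum of $h(f)$ over 1-Lipschitz $f$.

A step of Wasserstein GAN training fits $\hat f$ on new samples from $P$ and $Q_\psi$. It then differentiates the loss on a fresh minibatch with $\hat f$ held fixed. The expected gradient is

$$
D(\psi)=\mathbb E\,h(\hat f),\qquad\text{so that}\qquad H(P,Q_\psi)=\psi D(\psi).
$$

The function $D$ is a polynomial, because the law of the training sample is polynomial in $\psi$. For $\psi>0$ the true gradient is $w>0$.

## 3 Gradient reversal

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $\kappa\in(0,1]$, $s=\lceil C_0/\kappa^2\rceil$ and $n\ge2^s$. Suppose that the norm is Euclidean and $d\ge s$, or that it is arbitrary and $d\ge e^{C_0s}$.*

*There are $c>0$ and $\delta\in(0,\frac14]$, depending only on $\kappa$, such that every $\kappa$-fitting rule admits a smooth affine generator, with $\psi\in[-1,1]$, satisfying the following.*

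1. *The true loss is $w|\psi|$, with $c\,n^{-1/d}\le w\le n^{-1/d}$.*
2. *The expected gradient satisfies*
$$
\frac1\delta\int_{1/2-\delta}^{1/2}D(\psi)\,d\psi\le-c\,n^{-1/d}.
$$
*In particular, at some $\psi\in[\frac14,\frac12]$ we have $D(\psi)\le-cw$ and $H(P,Q_\psi)\le-c\,\mathcal W(P,Q_\psi)$.*
3. *Start projected stochastic gradient descent anywhere in $[\frac12,1]$, with any minibatch size and step sizes $\alpha_t$. For each $\eta>0$, if $\sum_t\alpha_t^2$ is small enough, then with probability at least $1-\eta$,*
$$
\mathcal W(P,Q_{\psi_t})\ge\tfrac c4\,n^{-1/d}\qquad\text{for all }t.
$$

The proof is in Appendix A. The wrong gradient has the same order of magnitude as the true one. The error persists although every step uses new data, and when $d\ge\log_2n$ it is bounded below by a constant.

The mechanism is as follows. We place the mass near the vertices of many small $s$-dimensional cubes, and let $P-Q$ be a random parity function on each. The parities are weighted so that a real sample at a vertex is evidence for excess real mass there, and about twice as much evidence, in total, against excess real mass at its $s$ neighbors. A Lipschitz critic that is high at the sample is almost equally high at the neighbors. It therefore loses more than it gains.

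Reading Theorem 1 in the other direction gives the price of a correct sign.

**Corollary 1.** *For the Euclidean norm and $n\ge2$, a sign-correct rule can be $\kappa$-fitting only if $\kappa\le C/\sqrt{\min(d,\log_2 n)}$.*

For optimal rules, the scale $n^{-1/d}$ cannot be increased.

**Proposition 1.** *For $d\ge3$, any norm and any optimal rule, $H(P,Q)\ge\mathcal W(P,Q)-Cn^{-1/d}$. In an affine model, the gradient thus has the correct sign whenever $\mathcal W(P,Q_\psi)>Cn^{-1/d}$.*

### 3.1 Instability at a Gaussian target

The target in Theorem 1 is specially constructed. The same obstruction appears at $P=\mathcal N(0,I_d)$, with the Euclidean norm. Call a rule *symmetric* if exchanging its two samples changes $\hat f$ to $-\hat f$ in distribution. For such rules $D(0)=0$, so the truth is an equilibrium.

**Theorem 2.** *Let $P=\mathcal N(0,I_d)$. Suppose that a symmetric rule satisfies, for some integer $q\ge1$,*

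$$
V(P,P)>4.5\sqrt{\frac dq}+\sqrt{\frac2n\binom{d+q-1}{d}}. \tag{1}
$$

*Then there is a smooth, compactly supported $g$ with $P(g)=0$ such that the model $Q_\psi=(1-\psi g)P$ has $D(0)=0$ and $D'(0)<0$. The truth is therefore a repelling equilibrium of $\dot\psi=-D(\psi)$.*

For example, take $n=d^{10}$ and $q=11$. For $d\ge2$, the right side of (1) is at most $1.36\sqrt d+1.5$. By Gaussian concentration, $\mathbb E\,\mathcal W(\hat P,\hat Q)\ge\mathbb E\min_{i,j}|X_i-Y_j|=(\sqrt2-o(1))\sqrt d$. So for large $d$, every symmetric optimal rule is unstable.

For $n=4^d$ and $q=d$, any training value above $6$ causes instability, whereas the expected empirical distance is at least $\sqrt d/28$. Appendix B proves the theorem and shows that this last threshold is sharp up to a constant.

### 3.2 Smooth critic classes

A small network may be unable to attain a fixed fraction of $\mathcal W(\hat P,\hat Q)$. If it is smooth, a smaller reversal occurs at every $n$ and $d$.

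**Proposition 2.** *Let $\mathcal F=-\mathcal F$ be a class of 1-Lipschitz functions on $\mathbb R^d$, not all constant, with uniformly bounded second derivatives. Suppose that a rule takes values in $\mathcal F$ and that $V(P,Q)\ge\kappa\,\mathbb E\sup_{f\in\mathcal F}(\hat P-\hat Q)(f)$ for all finitely supported $P,Q$ on $\mathbb R^d$, where $\kappa\in(0,1]$. Then $H(P,Q)\le-c/n$ for some such pair, where $c>0$ depends only on $\mathcal F$ and $\kappa$.*

## 4 MMD GANs

For an affine model and any positive definite kernel $k$,

$$
\partial_\psi\,\mathrm{MMD}_k^2(P,Q_\psi)=2\psi\iint k\,dh\,dh.
$$

A learned kernel can change the size of this gradient, but not its sign. With the linear kernel on top of the very critic used in Theorem 1, the expected gradient is $2\psi\,\mathbb E[h(\hat f)^2]$ in place of $\mathbb E\,h(\hat f)$.

This observation extends to curved models. Let $\Psi$ be a compact convex parameter set and $P=Q_{\psi^*}$ for some $\psi^*\in\Psi$. At step $t$, choose a kernel $k_t$ by any procedure, put $\ell_t(\psi)=\mathrm{MMD}^2_{k_t}(P,Q_\psi)$, and let $\psi_{t+1}$ be the projection of $\psi_t-\alpha_t\hat g_t$ onto $\Psi$. We make three assumptions.

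**A** (Fresh minibatches) Given $k_t$ and the past, $\hat g_t$ has mean $\nabla\ell_t(\psi_t)$ and second moment at most $B^2$.

**B** (Curvature) The mean embedding of $Q_\psi$ under $k_t$ has a $\Lambda$-Lipschitz derivative in $\psi$. For affine models $\Lambda=0$.

**C** (Nondegeneracy) For some $m>0$, $\mathbb E[\ell_t(\psi_t)\mid\psi_t]\ge m|\psi_t-\psi^*|^2$.

**Theorem 3.** *Under Assumption B, for every $t$ and $\psi$,*

$$
\langle\nabla\ell_t(\psi),\psi-\psi^*\rangle\ge\ell_t(\psi)-\tfrac14\Lambda^2|\psi-\psi^*|^4. \tag{2}
$$

*If Assumptions A and C also hold and $\Lambda\operatorname{diam}\Psi\le\sqrt m$, then the steps $\alpha_t=4/(3m(t+2))$ give $\mathbb E|\psi_T-\psi^*|^2\le2B^2/(m^2T)$ for $T\ge1$.*

No assumption says that the kernel is nearly optimal or that it generalizes. On the model of Theorem 1, take $k_t(x,y)=\hat f_t(x)\hat f_t(y)+k_0(x,y)$, with $\hat f_t(0)=0$ and $k_0$ a fixed Gaussian kernel. All three assumptions hold with minibatches of size two and $m=\iint k_0\,dh\,dh>0$. This MMD GAN converges from every initialization at rate $T^{-1/2}$, with constants depending on the model.

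The same idea repairs a Wasserstein critic. Given $\hat f$, let $\Delta(t)=P(\hat f>t)-Q(\hat f>t)$. Let $\hat\Delta$ be its empirical version on $b$ new samples from each distribution, and set

$$
\tilde f(x)=\int_0^{\hat f(x)}\operatorname{sign}\hat\Delta(t)\,dt.
$$

**Proposition 3.** *The function $\tilde f$ is 1-Lipschitz, and*

$$
\mathbb E\big[(P-Q)(\tilde f)\mid\hat f\big]\ge\max\Big\{0,\ |(P-Q)(\hat f)|-3/\sqrt b\Big\}.
$$

For $b=1$ the left side is $\int\Delta^2$, the loss of an energy distance MMD GAN with one critic output. For optimal $\hat f$ and $n,b\to\infty$, the held-out value tends to $\mathcal W(P,Q)$. Sign-correctness is therefore compatible with consistency. What Theorem 1 rules out is combining it with a good fit to the training sample.

Some lower bounds on $d$ and $n$ are necessary in that theorem. For $d=1$, Proposition 3 with $\hat f(x)=x$ gives a rule that is both optimal and sign-correct. For $n=1$ and the Euclidean norm, so does $\hat f(z)=\frac12(|z-Y_1|-|z-X_1|)$, whose held-out value is the energy distance.

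Our constants in Theorem 1 are very large, and the smallest dimension in which every optimal rule fails remains open. The results concern worst-case models and critics trained on a fixed number of samples. They do not say how often reversal occurs for warm-started critics on natural data.

## A Proof of gradient reversal

We construct a random model, deduce Theorem 1 from several lemmas, and then prove the lemmas. By taking $C_0$ large, we may assume that $s$ exceeds any given absolute constant.

### A.1 Construction

**Cubes.** There is a linear map $A:\mathbb R^s\to\mathbb R^d$ with $|u|/2\le\|Au\|\le|u|$. This is immediate in the Euclidean case. By Dvoretzky's theorem (Milman, 1971), it holds for every norm once $d\ge e^{Cs}$. Set

$$
r=\tfrac16n^{-1/d},\qquad\lambda_0=2^se^{-s/16},\qquad M=\lfloor n/\lambda_0\rfloor,\qquad\lambda=n/M\in[\lambda_0,2\lambda_0].
$$

By volume comparison, a maximal $3r$-separated subset of the ball of radius $\frac12$ has at least $(6r)^{-d}=n\ge M$ points. Choose $x_1,\dots,x_M$ among them, and let *cube $j$* be the image of $[-1,1]^s$ under

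$$
\iota_j(u)=x_j+\frac r{\sqrt s}Au.
$$

Each cube lies within distance $r$ of its center. Distinct cubes are at least $r$ apart, and all lie in the unit ball.

Let $p$ be a smooth, positive, even probability density on $[-1,1]$ with $\int(1-t^2)p(t)\,dt\le1/s$, and let $\nu=p^{\otimes s}$. The base measure $P_0$ is the law of $\iota_j(U)$, with $j$ uniform and $U\sim\nu$.

**Perturbation.** For $S\subseteq\{1,\dots,s\}$ let $\chi_S(u)=\prod_{i\in S}u_i$. Let $\chi_{j,S}$ equal $\chi_S\circ\iota_j^{-1}$ on cube $j$ and zero elsewhere. Define

$$
\omega_S=\Big(\frac{4|S|}s-1\Big)_+,\qquad\Gamma=\sum_S\omega_S\ge2^s,\qquad a=\frac1{s\Gamma}.
$$

Independently for each $j$, draw a uniform sign $\varepsilon_j$ and a set $S_j$ with $\Pr(S_j=S)=\omega_S/\Gamma$. Put $g_j=\varepsilon_j\chi_{j,S_j}$ and $g=\sum_jg_j$. Then $|g|\le1$, and $P_0(g_j)=0$ because $S_j\ne\emptyset$. The model is

$$
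P=(1+ag)P_0,\qquad Q_\psi=(1-\beta ag)P_0,\qquad\beta=4\psi-1.
$$

It is affine, with $h=4agP_0$. All densities relative to $P_0$ lie in $[\frac12,\frac32]$, and every cube has mass $1/M$.

**Generator.** Draw $j$ uniformly and $z\sim\nu$, and let $i=\min S_j$. Output $\iota_j(u)$, where $u_l=z_l$ for $l\ne i$ and $u_i$ solves

$$
\int_{-1}^{u_i}(1-\zeta t)p(t)\,dt=\int_{-1}^{z_i}p(t)\,dt,\qquad\zeta=\beta a\varepsilon_j\prod_{l\in S_j\setminus\{i\}}z_l.
$$

Since $p$ is even and $|\zeta|\le\frac12$, the left integrand is a positive probability density. So the output $G_\psi$ has law $Q_\psi$ and is smooth in $(\psi,z)$, with bounded derivative.

As $\psi$ varies, the output moves along a line on which its conditional law has a density. For Lipschitz $f$, the derivative $\partial_\psi f(G_\psi)$ thus exists almost surely and is bounded. Dominated convergence gives $-\mathbb E\,\partial_\psi f(G_\psi)=h(f)$. Minibatch gradients are therefore bounded, with mean $D(\psi)$.

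**Covariance operator.** For a 1-Lipschitz $f$, let $f^\circ=f-f(x_j)$ on cube $j$, so that $|f^\circ|\le r$. Define

$$
f_{j,S}=\int f^\circ(\iota_j(u))\chi_S(u)\,d\nu(u),\qquad\mathcal Cf=\sum_{j,S}\omega_Sf_{j,S}\,\chi_{j,S}.
$$

We have $|\mathcal Cf|\le\Gamma r$, and $P_0(f\chi_{j,S})=f_{j,S}/M$ for $S\ne\emptyset$.

### A.2 Main argument

*Proof of Theorem 1.* Let $\delta=a/4$ and $\psi\in[\frac12-\delta,\frac12]$, so that $\beta\in[1-a,1]$. For every $g$, Lemma 3 and the fitting assumption give $V(P,Q_\psi)\ge\kappa r/200$. Since $a\Gamma=1/s$, Lemmas 1 and 2 yield

$$
\mathbb E_gD(\psi)=4a\,\mathbb E\,P_0(\hat fg)\le\frac{4\lambda a^2r}\Gamma\Big(-\frac\kappa{200}+\frac C{\sqrt s}+\frac5s\Big)\le-\frac{\lambda_0a^2\kappa}{100\,\Gamma}\,r,
$$

provided $C_0$ is large enough. The right side is $-cn^{-1/d}$, with $c$ depending only on $\kappa$. Averaging over $\psi$ shows that some realization of $g$ satisfies the integral bound in claim 2. Fix this $g$. Since $|D(\psi)|\le w\le4ar\le n^{-1/d}$, claim 1 and the rest of claim 2 follow.

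By continuity, $D<0$ on an interval $[\psi_-,\psi_+]\subseteq[\frac14,\frac12]$ of length $\gamma>0$. Let $B$ bound the minibatch gradients $\hat g_t$, and assume $\alpha_tB\le\gamma/2$ for all $t$. Consider the martingale $N_t=\sum_{i<t}\alpha_i(\hat g_i-D(\psi_i))$.

Suppose the iterates fall below $\psi_-$. After their last preceding visit to $[\psi_+,1]$, they enter $[\psi_+-\gamma/2,\psi_+)$. They then descend by more than $\gamma/2$ using only steps at which $D<0$. During these steps $N_t$ increases by more than $\gamma/2$, so $\sup_t|N_t|>\gamma/4$. By Kolmogorov's maximal inequality, this has probability at most $16B^2\gamma^{-2}\sum_t\alpha_t^2$. Otherwise $\psi_t\ge\frac14$ for all $t$, which proves claim 3. ∎

### A.3 The held-out value

**Lemma 1.** *For $\beta\in[1-a,1]$ and any critic rule, with expectations over both $g$ and the training procedure,*

$$
\mathbb E\,P_0(\hat fg)\le\frac{\lambda a}\Gamma\Big(\mathbb E\,(\hat P-\hat Q)(\mathcal C\hat f)+5a\Gamma r\Big).
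$$

*Proof.* Let $\mathbb E_0$ denote expectation when all $2n$ training points are drawn from $P_0$. The $g_j$ have disjoint supports, so the likelihood ratio given $g$ is $\prod_jL_j$, where

$$
L_j=\prod_{i=1}^n\big(1+ag_j(X_i)\big)\big(1-\beta ag_j(Y_i)\big).
$$

Write $L_j=1+A_j+R_j$, with linear term $A_j=na(\hat P-\beta\hat Q)(g_j)$. For fixed $g_j$, under $\mathbb E_0$ the $2n$ factors are independent with mean one. Their variances sum to at most $v:=2\lambda a^2\le1$. The terms of the expanded product are orthogonal, so

$$
\mathbb E_0A_j^2\le v,\qquad\mathbb E_0R_j^2\le e^v-1-v\le v^2. \tag{3}
$$

Let $\langle\cdot\rangle$ denote averaging over the prior of $g$, with the data and $\hat f$ held fixed. Put $I_j=P_0(\hat fg_j)$, so that $|I_j|\le r/M$. The quantity $\langle A_jI_j\rangle$ depends only on the data and $\hat f$. By independence of the $g_j$,

$$
\mathbb EI_j-\mathbb E\langle A_jI_j\rangle=\mathbb E_0\Big[\big(\langle L_jI_j\rangle-\langle L_j\rangle\langle A_jI_j\rangle\big)\prod_{l\ne j}\langle L_l\rangle\Big].
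$$

The random sign gives $\langle I_j\rangle=\langle A_j\rangle=0$. The difference in parentheses therefore equals $\langle R_jI_j\rangle-\langle R_j\rangle\langle A_jI_j\rangle$, whose absolute value is at most

$$
\frac rM\langle|R_j|\rangle\big(1+\langle|A_j|\rangle\big).
$$

This bound depends only on which points fall in cube $j$ and on their positions. Given that information, the nonnegative variable $\prod_{l\ne j}\langle L_l\rangle$ has $\mathbb E_0$-mean one, because $g$ integrates to zero on every cube. By (3) and Cauchy–Schwarz,

$$
\big|\mathbb EI_j-\mathbb E\langle A_jI_j\rangle\big|\le\frac rM(v+v^{3/2})\le\frac{4\lambda a^2r}M.
$$

By the definition of $\mathcal C$,

$$
\sum_j\langle A_jI_j\rangle=\frac{\lambda a}\Gamma(\hat P-\beta\hat Q)(\mathcal C\hat f)\le\frac{\lambda a}\Gamma\Big((\hat P-\hat Q)(\mathcal C\hat f)+a\Gamma r\Big).
$$

Summing the errors over $j$ completes the proof. ∎

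### A.4 The change of sign

The operator $\mathcal C$ has nonnegative weights. Yet when applied to a Lipschitz function and tested against $\hat P-\hat Q$, it acts like minus the identity.

**Lemma 2.** *For every fixed $g$, every $\beta\in[0,1]$ and every critic rule,*

$$
\mathbb E\,(\hat P-\hat Q)(\mathcal C\hat f)\le-V(P,Q_\psi)+Cr/\sqrt s.
$$

*Proof.* Write $\omega_S=4|S|/s-1+\rho_S$, with $\rho_S=(1-4|S|/s)_+$, and put $\mathcal Rf=\sum_{j,S}\rho_Sf_{j,S}\chi_{j,S}$. We first compare $\mathcal Cf$ with $-f^\circ+\mathcal Rf$.

Fix a cube $j$ and let $F=f^\circ\circ\iota_j$, which is Lipschitz with constant $\tau=r/\sqrt s$. Round $U\sim\nu$ to $\sigma\in\{\pm1\}^s$, independently in each coordinate, so that $\mathbb E[\sigma\mid U]=U$. Then $\sigma$ is uniform, $\mathbb E[\chi_S(\sigma)\mid U]=\chi_S(U)$, and $\mathbb E|\sigma-U|^2\le1$. By sign symmetry, $\mathbb E[|\sigma-U|\mid\sigma]\le1$ at every vertex.

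The function $\tilde F(\sigma)=\mathbb E[F(U)\mid\sigma]$ is thus within $\tau$ of $F$ on the vertices. Its Fourier–Walsh coefficients are

$$
\mathbb E[\tilde F(\sigma)\chi_S(\sigma)]=\mathbb E[F(U)\chi_S(U)]=f_{j,S}.
$$

In particular $\sum_Sf_{j,S}^2\le r^2$.

Let $T$ average a function over the $s$ neighbors of a vertex, so that $(I-T)\chi_S=(2|S|/s)\chi_S$. Neighbors are at distance $2$, so $|(I-T)\tilde F|\le4\tau$. Moreover,

$$
\sum_S\Big(\frac{4|S|}s-1\Big)f_{j,S}\chi_S(u)=\mathbb E\big[2(I-T)\tilde F(\sigma)-\tilde F(\sigma)\,\big|\,U=u\big].
$$

With $e(u)=\mathbb E[|\sigma-u|\mid U=u]$, it follows that

$$
|\mathcal Cf+f^\circ-\mathcal Rf|(\iota_j(u))\le\tau\,(9+e(u)).
$$

This holds for all 1-Lipschitz $f$ at once. Since $\nu(e)\le1$ and the densities of $P$ and $Q_\psi$ are at most $2$,

$$
\mathbb E(\hat P-\hat Q)(\mathcal C\hat f)\le-V(P,Q_\psi)+\mathbb E(\hat P-\hat Q)(\hat f-\hat f^\circ)+\mathbb E(\hat P-\hat Q)(\mathcal R\hat f)+22\tau. \tag{4}
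$$

The second term on the right tests $\hat f$ against two empirical measures of the uniform distribution on $\{x_1,\dots,x_M\}$. By Lemma 4 it is at most $CM^{-1/d}\lambda^{-1/2}$. Since $\lambda\le2^{s+1}$ and $d\ge s$, we have $M^{-1/d}=6r\lambda^{1/d}\le24r$. This term is therefore at most $Cr\lambda_0^{-1/2}$.

For the third term, Hoeffding's inequality shows that at most $2^se^{-s/8}$ sets have $|S|<s/4$. For each $j$ and $S$, adding the variance and the squared mean gives

$$
\mathbb E\big[(\hat P-\hat Q)(\chi_{j,S})^2\big]\le\frac2{Mn}+\frac{4a^2}{M^2}.
$$

Apply Cauchy–Schwarz in each cube, using $\sum_S\hat f_{j,S}^2\le r^2$, and then Jensen's inequality:

$$
\mathbb E(\hat P-\hat Q)(\mathcal R\hat f)\le r\sqrt{2^se^{-s/8}\,(2/\lambda+4a^2)}\le3re^{-s/32}.
$$

All three error terms in (4) are thus at most $Cr/\sqrt s$. ∎

### A.5 Empirical Wasserstein distances

**Lemma 3.** *For every $g$ and $\psi$, $\mathbb E\,\mathcal W(\hat P,\hat Q)\ge r/200$.*

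*Proof.* Markov's inequality gives $\Pr(|U_1|<\frac12)\le4/(3s)$. By symmetry, for any $t\in[-1,1]$ we have $|U_1-t|\ge\frac12$ with probability at least $\frac12-\frac1s$. Hence

$$
\mathbb Ee^{-20(U_1-t)^2}\le\tfrac12\big(1+2/s+e^{-5}\big).
$$

For every $u\in[-1,1]^s$, a Chernoff bound now gives

$$
\Pr\big(|U-u|^2\le s/2500\big)\le2^{-s}\exp\big(s/125+2+se^{-5}\big)\le2^{-s}e^{2+s/64}.
$$

A point of the support within $r/100$ of $\iota_j(u)$ has the form $\iota_j(u')$ with $|u'-u|^2\le s/2500$. So the probability that some $X_i$ is within $r/100$ of $Y_1$ is at most

$$
2\lambda\,2^{-s}e^{2+s/64}\le4e^{2-3s/64}\le\tfrac12.
$$

Finally, $\mathcal W(\hat P,\hat Q)\ge\frac1n\sum_l\min_i\|Y_l-X_i\|$. ∎

**Lemma 4.** *Let $d\ge3$, and let $\hat\mu$ be the empirical measure of $n$ samples from a distribution $\mu$ on the unit ball. Then $\mathbb E\,\mathcal W(\hat\mu,\mu)\le Cn^{-1/d}$. If $\mu$ is supported on $M$ points, then $\mathbb E\,\mathcal W(\hat\mu,\mu)\le CM^{-1/d}\sqrt{M/n}$.*

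*Proof.* Let $N(t)$ be the covering number of the support at radius $t$. Boissard & Le Gouic (2014, Theorem 1.1) show that, for every $\epsilon>0$,

$$
\mathbb E\,\mathcal W(\hat\mu,\mu)\le C\Big(\epsilon+n^{-1/2}\int_{\min(\epsilon,1)}^1\sqrt{N(t)}\,dt\Big).
$$

Here $N(t)\le(3/t)^d$ for $t\le1$. For the first claim, take $\epsilon=3n^{-1/d}$. For the second, let $\epsilon\to0$ and use $N(t)\le M$ below $t=3M^{-1/d}$. The integral is then at most $9M^{1/2-1/d}$. ∎

## B Proof of instability at a Gaussian target

We associate a kernel with the rule. Stability requires this kernel to be positive semidefinite. Its trace is half the training value, a form of the covariance penalty of Efron (2004).

*Proof of Theorem 2.* Subtract a constant so that $P(\hat f)=0$. With both samples drawn from $P$, define

$$
k(x,z)=\mathbb E[\hat f(z)\mid X_1=x].
$$

This is 1-Lipschitz in $z$. Symmetry of the rule gives $\mathbb E\hat f(z)=0$ and $\mathbb E[\hat f(z)\mid Y_1=x]=-k(x,z)$. Hence $V(P,P)=2\,\mathbb Ek(X,X)$ for $X\sim P$.

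The variables $k(X_i,z)$ and $-k(Y_i,z)$ are the projections of $\hat f(z)$ onto $2n$ mutually orthogonal subspaces. Bessel's inequality and the Gaussian Poincaré inequality give

$$
2n\,\|k\|^2_{L^2(P\otimes P)}\le\mathbb E\,P(\hat f^2)\le1. \tag{5}
$$

For the model $Q_\psi=(1-\psi g)P$, we have $D(\psi)=\mathbb E\big[P(\hat fg)\prod_i(1-\psi g(Y_i))\big]$, with all samples drawn from $P$. Therefore $D(0)=0$ and

$$
D'(0)=n\iint k(x,z)g(x)g(z)\,dP(x)\,dP(z).
$$

Suppose this is nonnegative for every smooth, compactly supported $g$ of mean zero. By density, it is nonnegative for every mean-zero $g\in L^2(P)$. Let $e_\alpha$ be the orthonormal Hermite polynomials, indexed by multi-indices $\alpha$. Then

$$
k_\alpha:=\iint k(x,z)e_\alpha(x)e_\alpha(z)\,dP(x)\,dP(z)\ge0
$$

for $\alpha\ne0$, and $k_\alpha=0$ for $\alpha=0$.

Let $X_\rho=\rho X+\sqrt{1-\rho^2}\,X'$, with $X'\sim P$ independent, and put $t(\rho)=\mathbb Ek(X,X_\rho)$. For $0\le\rho<1$, Mehler's expansion of the joint density converges in $L^2(P\otimes P)$. Thus $t(\rho)=\sum_\alpha\rho^{|\alpha|}k_\alpha$, where $|\alpha|$ is the total degree. The Lipschitz property gives

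$$
|t(1)-t(\rho)|\le\mathbb E|X-X_\rho|\le\sqrt{2d(1-\rho)}.
$$

Letting $\rho\uparrow1$, monotone convergence shows that $t(1)=\sum_\alpha k_\alpha$. Taking $\rho=1-1/q$ then gives

$$
(1-e^{-1})\sum_{|\alpha|\ge q}k_\alpha\le\sum_\alpha(1-\rho^{|\alpha|})k_\alpha\le\sqrt{2d/q}.
$$

There are $N=\binom{d+q-1}d$ indices with $|\alpha|<q$. By (5) and Cauchy–Schwarz, their sum is at most $\sqrt{N/(2n)}$. Hence

$$
V(P,P)=2t(1)\le4.5\sqrt{d/q}+\sqrt{2N/n},
$$

contradicting (1). ∎

**Example.** Let $n=4^d$ and $R=\sqrt d/14$. Bounding the Gaussian density by its maximum shows that any ball of radius $R$ has mass at most $(\sqrt e/14)^d\le8^{-d}$. With probability at least $\frac12$, a given training point therefore has no point of the other sample within distance $R$. This gives $\mathbb E\,\mathcal W(\hat P,\hat Q)\ge\sqrt d/28$.

There is a random partition $\pi$ of $\mathbb R^d$ into cells of diameter at most $R$ that separates any $x,z$ with probability at most $C_1\sqrt d\,|x-z|/R$, for an absolute constant $C_1$ (Charikar et al., 1998). With $\pi(z)$ the cell containing $z$, define

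$$
\hat f(z)=\frac R{2C_1\sqrt d}\;\mathbb E_\pi\operatorname{sign}\big((\hat P-\hat Q)(\pi(z))\big).
$$

This rule is symmetric and 1-Lipschitz. It is sign-correct, by the binomial comparison in the proof of Proposition 3 applied to each cell. Its training value is at least $R/(4C_1\sqrt d)=1/(56C_1)$. So the threshold $6$ in Section 3.1 has the right order.

## C Remaining proofs

*Proof of Proposition 1.* Let $E=\mathcal W(\hat P,P)+\mathcal W(\hat Q,Q)$. Optimality and the triangle inequality give

$$
(P-Q)(\hat f)\ge\mathcal W(\hat P,\hat Q)-E\ge\mathcal W(P,Q)-2E.
$$

Take expectations and apply Lemma 4. ∎

*Proof of Proposition 2.* We use a rare outlier, as in Bahadur & Savage (1956). Restrict to a line, parameterized by length, and choose its origin so that $A=\sup_{f\in\mathcal F}|f'(0)|\in(0,1]$. Let $L>0$ bound $|f''|$, and set

$$
\tau=\frac{\kappa A}{3L},\qquad\pi=\frac{\kappa A}{8n},\qquad\epsilon=\frac{\pi\tau\kappa A}8.
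$$

Suppose first that all $X_i=0$ and all $Y_i=\epsilon$. The fitting assumption for two point masses gives $\mathbb E[\hat f(0)-\hat f(\epsilon)]\ge\kappa(A\epsilon-L\epsilon^2/2)$. Hence $\mathbb E\hat f'(0)\le-\kappa A+L\epsilon$, and

$$
\mathbb E[\hat f(0)-\hat f(-\tau)]\le\tau(-\kappa A+L\epsilon+L\tau/2)\le-\tau\kappa A/2.
$$

Now let $P=\delta_0$ and $Q=(1-\pi)\delta_\epsilon+\pi\delta_{-\tau}$. The training sample just considered occurs with probability at least $1-n\pi\ge\frac78$. Using the Lipschitz bound on all other samples,

$$
H(P,Q)\le\epsilon+\pi\tau\big(-\tfrac7{16}\kappa A+n\pi\big)\le-\frac{\pi\tau\kappa A}8=-\frac{(\kappa A)^3}{192\,L\,n}.\qquad∎
$$

*Proof of Theorem 3.* Let $\mu(\psi)$ be the mean embedding of $Q_\psi$ under $k_t$. Put $u=\mu(\psi)-\mu(\psi^*)$ and $v=\mu'(\psi)(\psi-\psi^*)$. In the norm of the kernel's Hilbert space, $\ell_t(\psi)=\|u\|^2$ and $\|u-v\|\le\Lambda|\psi-\psi^*|^2/2$. The left side of (2) is

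$$
2\langle u,v\rangle=\|u\|^2+\|v\|^2-\|u-v\|^2,
$$

which proves (2).

Let $e_t=\mathbb E|\psi_t-\psi^*|^2$. Projection is nonexpansive, so (2) and the assumptions give

$$
e_{t+1}\le\big(1-\tfrac32m\alpha_t\big)e_t+\alpha_t^2B^2.
$$

For the stated steps, this implies $(t+1)(t+2)e_{t+1}\le t(t+1)e_t+2B^2/m^2$. Summing over $t=0,\dots,T-1$ proves the claim. ∎

*Proof of Proposition 3.* The function $\tilde f$ is a composition of 1-Lipschitz maps. By Fubini's theorem,

$$
(P-Q)(\tilde f)=\int\Delta(t)\operatorname{sign}\hat\Delta(t)\,dt.
$$

Given $\hat f$, the variable $b\hat\Delta(t)$ is a difference of independent binomials, each with $b$ trials. Its expected sign is zero when the success probabilities agree, and is increasing in the first of them. Thus $\Delta(t)\,\mathbb E\operatorname{sign}\hat\Delta(t)\ge0$, which gives the first bound.

For the second, use $\Delta\operatorname{sign}\hat\Delta\ge|\Delta|-2|\hat\Delta-\Delta|$ and $\mathbb E|\hat\Delta(t)-\Delta(t)|\le(2b)^{-1/2}$. Both $\Delta$ and $\hat\Delta$ vanish outside an interval of length at most $2$, and $\int|\Delta|\ge|(P-Q)(\hat f)|$. The claim follows because $4/\sqrt2\le3$. ∎
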